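\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Online Inference of Networks from Outbreaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the problem of learning a hidden network on $n$ vertices from {\em outbreaks}, which are vertex sets that are known to induce connected subgraphs. Angluin, Aspnes, and Reyzin (ALT 2010) introduced the online version of this problem and left its competitive ratio open for arbitrary costs, for uniform costs, and for trees. Against an adaptive adversary, we show that the ratio is $\Theta(n\log n)$ for arbitrary costs and $\Theta(n)$ for uniform costs; the previous lower bounds were $\Omega(n)$ and $\Omega(\sqrt n)$. If the number of outbreaks is unrestricted, the ratio is at least $n^{1-o(1)}$ even against an oblivious adversary. For trees, the open question was whether a ratio of $O(\log n)$ is possible, and the answer depends on the adversary. The ratio is $\Theta(\log n)$ against an oblivious adversary, but lies between $\Omega(\log^2 n/\log\log n)$ and $O(\log^2 n)$ against an adaptive one.
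\end{abstract}

\section{Introduction}\label{sec:intro}

Many networks cannot be observed directly, and have to be learned from the traces of processes that run on them. For instance, a health agency may know who was infected in an outbreak of a disease without knowing who infected whom. Similarly, mass spectrometry reports which proteins occur together in a fragment of a molecular assembly, but not which of them are in contact~\cite{AACCCP13}. In both cases, an observation only says that some set of vertices is connected. Angluin, Aspnes, and Reyzin~\cite{AAR10,AAR15} turned this into a learning problem. If edges are a priori independent and each has probability at most $\frac12$, then the most likely explanation of the data is a minimum-cost graph in which every observed set is connected, where the cost of an edge is its negative log-odds.

Network inference has since been studied under several kinds of observations, such as time-stamped cascades~\cite{GLK10,ACKP13} and ordered outbreaks~\cite{HJR17}. The offline optimization problem for unordered outbreaks is also known as minimum connectivity inference (see, e.g., \cite{AACCCP13,BFW19}).

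Our subject is the {\em online} problem of \cite{AAR10}. Outbreaks arrive one at a time, and the learner must explain each of them immediately by adding edges to its hypothesis. Edges are never withdrawn. The learner is judged by its competitive ratio, which compares the cost of its hypothesis with the cost of the best explanation in hindsight.

\paragraph{Comparison with Prior Work on Online Network Inference.}
Angluin {\em et al.} studied three versions of the problem and left a gap in each.
\begin{itemize}
\item[--] For {\em arbitrary costs}, they gave an $O(n\log n)$-competitive algorithm and a lower bound of $\Omega(n)$.
\item[--] For {\em uniform costs}, a ratio of $O(n)$ is trivial, and they proved a lower bound of $\Omega(\sqrt n)$ against an adaptive adversary. Better ratios are possible against an oblivious adversary if the number $r$ of outbreaks is polynomial. In this regime they obtained $O(n^{2/3}\log^{2/3}n)$, and Jansson, Levcopoulos, and Lingas~\cite{JLL21} obtained $O(\sqrt n\log(nr))$. The online submodular cover algorithm of Gupta and Levin~\cite{GL20} also applies, and gives $O(\log n\log(nr))$.
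\item[--] When the optimal network is a {\em star} or a {\em path}, they showed that the ratio is $\Theta(\log n)$. They asked whether $O(\log n)$ can be achieved for all {\em trees}.
\end{itemize}
To our knowledge, the two gaps for adaptive adversaries and the question about trees have remained open.

\paragraph{Comparison with Online Set Cover.}
An outbreak is connected if and only if each of its cuts is crossed by an edge. So the problem is a special case of online set cover~\cite{AAABN09}, but the results for that problem do not close these gaps.
\begin{itemize}
\item[--] The upper bounds for set cover pay the logarithm of the number of constraints, which can be $\Theta(n)$ here. Our algorithms for trees have no dependence on the number of outbreaks. Such bounds are available for hitting the subtrees of a {\em known} tree, by ranking its vertices~\cite{ES14}, but our learner does not know the tree.
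\item[--] The lower bound of Alon {\em et al.}~\cite{AAABN09} is free to design its own set system, and it loses a doubly logarithmic factor. We use its idea of combining a halving game with the removal of whatever the algorithm has bought. However, our constraints have to be cuts, and for arbitrary costs we cannot afford any such loss.
\end{itemize}

\paragraph{Our Contributions.}
We state the model and the theorems in Section~\ref{sec:framework}. Our algorithmic results are for {\bf trees} (Section~\ref{sec:trees}).
\begin{itemize}
\item[--] We give an $O(\log n)$-competitive algorithm against an oblivious adversary, which is optimal.
\item[--] We give an $O(\log^2 n)$-competitive algorithm against an adaptive adversary, and a lower bound of $\Omega(\log^2 n/\log\log n)$. In particular, no deterministic algorithm extends the guarantee for stars and paths to all trees.
\end{itemize}
The second algorithm places the endpoints of its edges at random vertices that could still be central in the hidden tree. An adaptive adversary can aim at these endpoints. The main step of the analysis shows that its successes are captured by a short description, so that an Occam-type union bound~\cite{BEHW87} limits their number.

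We then turn to general networks.
\begin{itemize}
\item[--] For {\bf arbitrary costs} (Section~\ref{sec:costs}), we prove a tight lower bound of $\Omega(n\log n)$.
\item[--] For {\bf uniform costs} (Section~\ref{sec:uniform}), we prove a tight lower bound of $\Omega(n)$. We also prove a lower bound of $n^{1-o(1)}$ against an oblivious adversary, so the sublinear ratios quoted above cannot hold without a restriction on $r$.
\end{itemize}

\section{The Network Inference Framework}\label{sec:framework}

\subsection{Problem Statement}

A set $V$ of $n$ vertices and a cost $c_e\ge 0$ for every pair $e$ of vertices are given offline. The algorithm maintains an edge set $H$, which is initially empty. In each online step, it receives a non-empty outbreak $S\subseteq V$ and must add edges to $H$ so that the induced subgraph $H[S]$ is connected. The benchmark $\opt$ is the minimum cost of an edge set in which all the outbreaks are connected. An algorithm is $\alpha$-competitive if $\E[c(H)]\le\alpha\cdot\E[\opt]$ against every adversary.

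Costs are {\em uniform} if $c_e=1$ for all $e$. In the {\em tree case}, costs are uniform and the optimal solution is promised to be a spanning tree, so that $\opt=n-1$.

\paragraph{The Oblivious Setting.} The sequence of outbreaks is chosen independently of the algorithm's random choices.

\paragraph{The Adaptive Setting.} The adversary sees the algorithm's past choices before it selects the next outbreak, and $\opt$ is computed for the resulting sequence. Our lower bounds in this setting hold in every run. Hence, they also apply to deterministic algorithms on a fixed input.

\medskip
Logarithms written $\log$ are to base $2$, and $n$ is assumed to be sufficiently large.

\subsection{Our Results}

We begin with the tree case, where the two settings behave differently.

\begin{theorem}\label{thm:tree-obl}
For the tree case in the oblivious setting, there is a polynomial-time randomized algorithm with competitive ratio $O(\log n)$, and every algorithm has competitive ratio $\Omega(\log n)$.
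\end{theorem}

\begin{theorem}\label{thm:tree-upper}
For the tree case in the adaptive setting, there is a polynomial-time randomized algorithm with competitive ratio $O(\log^2 n)$. A deterministic algorithm (not necessarily efficient) achieves the same ratio.
\end{theorem}

The second logarithm is necessary, up to a factor of $\log\log n$:

\begin{theorem}\label{thm:tree-lower}
For the tree case in the adaptive setting, every algorithm has competitive ratio $\Omega(\log^2 n/\log\log n)$.
\end{theorem}

For general networks, we determine the ratio up to constant factors:

\begin{theorem}\label{thm:costs}
For arbitrary costs in the adaptive setting, the optimal competitive ratio is $\Theta(n\log n)$. The lower bound holds even if all costs are in $\{0,1\}$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
For uniform costs in the adaptive setting, the optimal competitive ratio is $\Theta(n)$.
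\end{theorem}

These lower bounds use polynomially many outbreaks. With exponentially many, an oblivious adversary is almost as strong:

\begin{theorem}\label{thm:uniform-obl}
For uniform costs in the oblivious setting, every randomized algorithm has competitive ratio at least $n^{1-o(1)}$, regardless of its running time.
\end{theorem}

The first three theorems are proved in Section~\ref{sec:trees}, Theorem~\ref{thm:costs} in Section~\ref{sec:costs}, and the last two in Section~\ref{sec:uniform}.

\section{Online Algorithm for Trees}\label{sec:trees}

Let $T$ be a spanning tree in which all outbreaks are connected; it is used only in the analysis. A {\em subtree} is a non-empty vertex set that is connected in $T$. If two subtrees meet, then their union and their intersection are subtrees.

The trees consistent with a family of outbreaks are known to have a matroid structure~\cite{KS03}. We keep track of this structure through a hierarchy of vertex sets called {\em clusters}. The root is $V$, the leaves are the singletons, and each internal cluster is partitioned by an ordered list of at least two children. Every cluster $K\ne V$ has a {\em port} $P_K\subseteq K$, which contains the vertices where $K$ might be attached to its siblings. It also has a {\em representative} vertex in $P_K$. We call each choice of a representative a {\em draw}, and specify later how draws are made.

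\begin{algorithm}[h]
\caption{Online Algorithm for Trees}\label{alg:tree}
\textbf{Offline:} The children of $V$ are the $n$ singletons, and each is its own port.\\
\textbf{Online:} On arrival of an outbreak $S$:\\
\hspace*{10pt}\textbf{for} each existing cluster $M$ whose set $I$ of children meeting $S$ has $|I|\ge2$\\
\hspace*{25pt}\textbf{if} $I$ does not contain all the children of $M$, {\em split} $M$:\\
\hspace*{40pt}create the cluster $M'=\bigcup_{K\in I}K$ with port $P_{M'}=\bigcup_{K\in I}P_K$,\\
\hspace*{40pt}move the members of $I$ below $M'$ in order, and append $M'$ to the list of $M$.\\
\hspace*{25pt}Replace $P_K$ by $P_K\cap S$ for every $K\in I$.\\
\hspace*{10pt}Make draws so that every port contains its representative.\\
\hspace*{10pt}Add to $H$ the edges between representatives of consecutive siblings.
\end{algorithm}

There are fewer than $2n$ ports, and a port only shrinks after it is created. First, we show that the algorithm is valid.

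\begin{lemma}\label{lem:inv}
After every step of Algorithm~\ref{alg:tree}:
\begin{enumerate}
\item[(a)] Every cluster and every port is a subtree.
\item[(b)] Every edge of $T$ between two siblings has its endpoints in their ports.
\item[(c)] If a past outbreak meets two children of a cluster, then it contains the ports of all the children of that cluster.
\end{enumerate}
Consequently, every past outbreak is connected in $H$.
\end{lemma}
\begin{proof}
The properties hold initially. Consider the update of $M$ for an outbreak $S$. Contracting the children of $M$ in $T[M]$ gives a tree. Since $S\cap M$ is a subtree, the edges of $T[S\cap M]$ connect the members of $I$ in this contracted tree. Any other edge between members of $I$ would close a cycle. Hence, all edges of $T$ between members of $I$ have both endpoints in $S$, and each member of $I$ is incident to such an edge. By (b), the sets $P_K\cap S$ for $K\in I$ are non-empty, and so they are subtrees. The same edges show that $M'$ and $P_{M'}$ are subtrees. This proves (a), and also (b) for pairs in $I$. An edge from $M'$ to a sibling starts in the old port of some $K\in I$, which is part of $P_{M'}$. So (b) holds for the remaining pairs as well.

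Property (c) holds for $S$ by construction. If an earlier outbreak met at most one child of $M$, then it now meets at most one child of each of $M$ and $M'$. Otherwise, it contained all the old ports of the children of $M$, and so it contains the new ones.

Finally, let $S$ be any past outbreak. We show by induction from the leaves that $H[S\cap M]$ is connected for each cluster $M$ meeting $S$. This is immediate if $M$ is a leaf or if $S$ meets only one child. Otherwise, $S$ contains the representatives of all the children by (c), and the path through them joins the connected sets $S\cap K$. Now take $M=V$.
\end{proof}

Next, we bound the cost in terms of the number of draws.

\begin{lemma}\label{lem:cost}
If Algorithm~\ref{alg:tree} makes $N$ draws, then $|H|\le 2N+O(n\log n)$.
\end{lemma}
\begin{proof}
A new edge is needed only if one of its two clusters has a new representative, or if the two clusters have just become consecutive. The first case accounts for at most $2N$ edges. For the second, give each internal cluster a weight equal to its number of children minus one. The total weight is $n-1$. A split with $a$ children in $I$ and $b$ children outside $I$ divides the weight of $M$ into the positive parts $a-1$ and $b$. Let $\mu$ be the smaller part. The number of new consecutive pairs is at most
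\[
\min(a-1,b)+\min(b-1,a)+1\le 4\mu .
\]
Charge $4$ to each unit of weight in the smaller part. A unit is charged only when the weight of its cluster is at least halved, which happens at most $\log n$ times.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tree-obl}]
Draw uniformly from a port when it is created and whenever it loses its representative. The ports depend only on the outbreaks, so by induction each representative is uniform in its current port. When a port shrinks from size $a$ to size $a'$, a draw is needed with probability $1-a'/a\le\ln(a/a')$. Thus $\E[N]\le 2n(1+\ln n)$, and Lemma~\ref{lem:cost} gives $\E|H|=O(n\log n)$.
\end{proof}

\subsection{Algorithm for the Adaptive Setting}

Uniform draws fail against an adaptive adversary. If a representative is a leaf of $T$, the adversary can remove it from the port while revealing almost nothing. We therefore draw only vertices that could still be central.

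Call a set {\em known} if it is, or has been, a port. Known sets are subtrees, there are at most $2n^2$ of them, and all singletons are known. A vertex $u$ {\em separates} an ordered pair $(x,y)$ unless there is a sequence of known sets, all avoiding $u$, such that the first contains $x$, the last contains $y$, and consecutive sets meet. Over time, a vertex can cease to separate a pair, but not the other way around.

Each port $P$ has a {\em reference set} $R\supseteq P$, which is a recent version of the port. Its {\em central set} is
\[
C=\left\{u\in V: f(u)\ge\tfrac12\right\},\quad\text{where } f(u)=\frac{|\{(x,y)\in R\times R: u\text{ separates }(x,y)\}|}{|R|^2}.
\]
Algorithm~\ref{alg:draw} is run for each port after all ports have been updated. It takes polynomial time.

\begin{algorithm}[h]
\caption{Drawing a Representative for a Port $P$}\label{alg:draw}
\textbf{if} $P$ is new or $|P|<0.9|R|$,\\
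\hspace*{15pt}start a new {\em epoch}, set $R=P$, and draw uniformly from $C$.\\
\textbf{else if} the representative is not in $P$,\\
\hspace*{15pt}draw uniformly from $C$.
\end{algorithm}

\begin{lemma}\label{lem:central}
At every draw, $C$ is a non-empty subset of $P$.
\end{lemma}
\begin{proof}
Let $u$ be a centroid of $T[R]$, so that every component of $T[R]-u$ has at most $|R|/2$ vertices. If $u$ does not separate $(x,y)\in R\times R$, then some subtree contains $x$ and $y$ but not $u$. In that case, $x$ and $y$ lie in the same component. At most half of the pairs have this property, so $u\in C$. On the other hand, a vertex $u\notin P$ separates no pair in $P\times P$, and hence $f(u)\le1-0.9^2<\frac12$.
\end{proof}

\subsection{Analysis}

Each port has $O(\log n)$ epochs. So only $O(n\log n)$ draws are the last draw of their epoch. Consider any other draw, with reference set $R$, central set $C$, and drawn vertex $u^*$. We say that it {\em ends} at the next draw for the same port. At that time, the port is a known set $P'\subseteq R$ with $|P'|\ge0.9|R|$ and $u^*\notin P'$. For $(x,y)\in R\times R$, define
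\[
D(x,y)=\{u\in C: u\text{ separates }(x,y)\text{ when the draw is made, but not when it ends}\}.
\]
Let $\delta=1/600$. The draw is {\em productive} if the average of $|D(x,y)|$ over $R\times R$ is at least $\delta|C|$, and {\em wasted} otherwise. We count productive draws using a potential function.

\begin{lemma}\label{lem:productive}
There are $O(n\log^2n)$ productive draws.
\end{lemma}
\begin{proof}
Fix an epoch and let $\phi=\sum_{u\in C}f(u)$, for the current $C$ and $f$. During the epoch, $f$ does not increase and $C$ does not grow. By Lemma~\ref{lem:central}, we have $\frac12\le\phi\le n$ at every draw. Between a productive draw and its end, $\phi$ falls by at least $\delta|C|\ge\delta\phi$. Hence, the epoch has at most $\ln(2n)/\delta$ productive draws.
\end{proof}

It remains to count wasted draws. A pair $(x,y)\in R\times R$ is a {\em witness} for a wasted draw if
\begin{enumerate}
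\item[(i)] $u^*$ separates $(x,y)$ when the draw is made,
\item[(ii)] $x,y\in P'$, and
\item[(iii)] $|D(x,y)|\le10\delta|C|$.
\end{enumerate}
Condition (i) holds for at least half of the pairs. Condition (ii) fails for at most a $0.19$ fraction, and (iii) fails for at most a $0.1$ fraction by Markov's inequality. So at least $\frac15$ of the pairs are witnesses. Note that (i) and (ii) imply $x\ne y$.

For a power of two $s\le n$, a draw has {\em scale} $s$ if $s\le|R|<2s$. A {\em sample} for scale $s$ consists of two sequences of $\lceil n/s\rceil$ vertices each. If both sequences meet $R$, then the sample {\em selects} the pair $(x,y)$ formed by their first vertices in $R$.

\begin{lemma}\label{lem:sample}
For every run and every scale, some sample selects a witness for at least $\frac1{13}$ of the wasted draws of that scale.
\end{lemma}
\begin{proof}
Choose all the sampled vertices independently and uniformly from $V$. Each sequence meets $R$ with probability at least $1-1/e$. If both do, the selected pair is uniform in $R\times R$. So a witness is selected with probability at least $(1-1/e)^2/5>\frac1{13}$, and the lemma follows by averaging.
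\end{proof}

A {\em forecast} for scale $s$ consists of a sample together with a number $\tau_u(x,y)\in[0,\infty]$ for every $u\in V$ and all sampled vertices $x,y$. One should think of $\tau_u(x,y)$ as a guess of when $u$ will cease to separate $(x,y)$. Consider a draw of scale $s$ for which the sample selects $(x,y)$. List the vertices of $C$ that currently separate $(x,y)$ in increasing order of $\tau_u(x,y)$, breaking ties in a fixed way. The forecast {\em predicts} the draw if $u^*$ is among the first $\lfloor10\delta|C|\rfloor$ vertices of the list. The list is determined before the draw, so a fixed forecast predicts it with conditional probability at most $10\delta$.

The next lemma is the main step. It shows that one of a small number of forecasts predicts many wasted draws, however the adversary behaves.

\begin{lemma}\label{lem:forecast}
For each scale $s$, there is a fixed family $\mathcal F_s$ of $n^{O(n)}$ forecasts such that, in every run, some forecast in $\mathcal F_s$ predicts at least $\frac1{13}$ of the wasted draws of scale $s$.
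\end{lemma}
\begin{proof}
Fix a run, take the sample from Lemma~\ref{lem:sample}, and let $Y$ be its set of vertices. Then $|Y|\le4n/s$. Let $X_1,X_2,\ldots$ be the known sets of size less than $2s$, in order of appearance. Define a multigraph $G$ on $Y$ that has an edge $\{x,y\}$ with label $i$ whenever $x\neq y$ both lie in $X_i$. Let $G_u$ consist of the edges whose label $i$ satisfies $u\notin X_i$. Let $\tau_u(x,y)$ be the least $i\ge0$ such that $x$ and $y$ are connected in $G_u$ by edges with labels at most $i$, or $\infty$ if there is no such $i$.

Suppose that the sample selects a witness $(x,y)$ for a wasted draw. We have $P'=X_i$ for some $i$, and so $\tau_{u^*}(x,y)\le i$ by (ii). By (i), $u^*$ is on the forecast's list. Every vertex $u$ on the list up to and including $u^*$ has $\tau_u(x,y)\le i$. Since $X_1,\ldots,X_i$ are known when the draw ends, each such $u$ belongs to $D(x,y)$. By (iii), the draw is predicted.

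Let $\mathcal F_s$ contain all the forecasts that can arise in this way. To count them, order labelled edges by label, with ties broken in a fixed way. Let $F$ and $F_u$ be the minimum spanning forests of $G$ and $G_u$ in this order. The labelled forest $F_u$ determines $\tau_u$. An edge is in a minimum spanning forest exactly when earlier edges do not connect its endpoints. Therefore, every edge of $F$ that lies in $G_u$ also lies in $F_u$. Since $|F_u|\le|F|$, we get
\[
|F_u\setminus F|\le|F\setminus F_u|=|F\setminus G_u|.
\]
Each edge of $F$ is missing from $G_u$ for fewer than $2s$ vertices $u$. Hence,
\[
\sum_{u\in V}|F_u\,\triangle\,F|\le2\cdot2s\cdot|Y|\le16n.
\]
So the forecast is determined by the sample, the forest $F$, and at most $16n$ pairs consisting of a vertex and a labelled edge. These are $O(n)$ items. Labels are at most $2n^2$, so each item has $n^{O(1)}$ possible values.
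\end{proof}

We now put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm:tree-upper}]
Fix a scale $s$ and a forecast in $\mathcal F_s$. Let $N_s$ be the number of draws of scale $s$ so far, and let $Z$ be the number of these that the forecast predicts. Since $1+(e-1)10\delta\le e^{20\delta}$, the process $\exp(Z-20\delta N_s)$ is a supermartingale. Every draw corresponds to a new version of a port, so there are at most $2n^2$ draws. By Markov's inequality and a union bound, with probability at least $1-(1+\log n)e^{-n}$ the final values satisfy
\[
Z\le20\delta N_s+\ln|\mathcal F_s|+n
\]
for all scales and all forecasts. In this event, Lemma~\ref{lem:forecast} shows that the number of wasted draws of scale $s$ is at most $260\,\delta N_s+O(n\log n)\le N_s/2+O(n\log n)$. We sum over the scales, and add the productive draws (Lemma~\ref{lem:productive}) and the last draw of each epoch. This gives $N\le N/2+O(n\log^2n)$, and so $|H|=O(n\log^2n)$ by Lemma~\ref{lem:cost}. The same bound holds in expectation, because $|H|\le n^2$ always.

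For the deterministic statement, we use the argument of Ben-David {\em et al.}~\cite{BBKTW94}. Repeated outbreaks can be ignored, so the interaction is a finite game of perfect information. The adversary has no strategy that always forces more edges than the bound above, since it would succeed against our algorithm with probability one. Hence, the learner has a deterministic strategy that always meets the bound.
\end{proof}

\subsection{Lower Bounds for Trees}

The oblivious lower bound is the halving argument for stars from \cite{AAR10}, which we include for completeness.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tree-obl}]
Let $W_0$ be a set of $2^L$ vertices, where $L=\lfloor\log(n/2)\rfloor$, and let $W_{j+1}$ be a uniformly random half of $W_j$. For $j=0,\ldots,L$, present $\{v\}\cup W_j$ for every $v\notin W_0$. The star centered at the vertex of $W_L$ is optimal. After round $j<L$, each such $v$ has an edge into $W_j$, which ends in $W_j\setminus W_{j+1}$ with probability $\frac12$. So $\E|H|\ge nL/4$.
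\end{proof}

An adaptive adversary can repeat this game on many levels. To stop the algorithm from making progress on the lower levels early, it cuts each vertex off from the branches into which that vertex already has an edge.

\begin{proof}[Proof of Theorem~\ref{thm:tree-lower}]
Let $L=\lfloor\frac12\log n\rfloor-2$, $q=L^2$, and $h=\lfloor\log_q\sqrt n\rfloor$. Then $h=\Theta(\log n/\log\log n)$ and $h\le L$. Take a complete $q$-ary tree with levels $0,\ldots,h$. Give each of its nodes $a$ a separate {\em hub} of $2^L$ vertices, and let $V_a$ be the union of the hubs of $a$ and its descendants. The hubs contain at most $2q^h2^L\le n/2$ vertices. The other $m\ge n/2$ vertices are called {\em probes}. A probe is {\em active} while it has fewer than $q$ edges of $H$ into hubs. Each hub has a {\em live} part $W_a$, initially the whole hub. All probes are initially assigned to the root.

The adversary processes the levels $0,\ldots,h-1$ in order. On each level, it repeats the following round $L$ times.
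\begin{enumerate}
\item Consider each active probe $v$ in turn, and let $a$ be its node. While $v$ is active and has no edge into $W_a$, present
\[
\{v\}\cup W_a\cup\bigcup\{V_b: b\text{ is a child of }a\text{ and }v\text{ has no edge into }V_b\}.
\]
Each such outbreak forces a new edge from $v$ into a hub, so the loop stops.
\item For each node $a$ of the level, divide $W_a$ into two equal halves. Discard a half that has at least as many edges from probes as the other.
\end{enumerate}
After these rounds, each $W_a$ on the level is a single vertex $z_a$. Every active probe is then reassigned to a child $b$ of its node such that it has no edge into $V_b$. Such a child exists because the probe is active. After the last level, the adversary presents $V$.

We exhibit a spanning tree that explains all the outbreaks. Choose $z_a$ arbitrarily in the hubs of level $h$. Make each hub a star centered at $z_a$, and join $z_a$ to $z_b$ whenever $b$ is a child of $a$. Then every outbreak of Step~1 is connected once its probe is left out. For a fixed probe, these connected sets form a decreasing sequence. Attach the probe to any vertex of the last one, or to any hub vertex if the sequence is empty.

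If more than $m/2$ probes become inactive, then $|H|\ge mq/2\ge mhL/2$. Otherwise, after each Step~1, at least $m/2$ probes have edges into live parts of the current level. So at least $m/4$ edges from probes end at the vertices discarded in Step~2. No vertex is discarded twice, and hence $|H|\ge mhL/4$. In both cases, $|H|=\Omega(n\log^2n/\log\log n)$.
\end{proof}

\section{Networks with Arbitrary Costs}\label{sec:costs}

The upper bound of $O(n\log n)$ in Theorem~\ref{thm:costs} is due to \cite{AAR10}. A deterministic version follows from a known result on set cover:

\begin{theorem}[Alon {\em et al.}~\cite{AAABN09}]
For a weighted set system with $A$ sets and $B$ elements that is given offline, there is a deterministic $O(\log A\log B)$-competitive algorithm for covering the elements that arrive online.
\end{theorem}

Here, the sets are the $\binom n2$ edges, and the elements are the at most $3^n$ pairs of disjoint non-empty vertex sets. An edge covers the pairs that it joins, and an outbreak is replaced by the list of its cuts.

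For the lower bound, we run a halving game with $L=\Theta(\log n)$ stages and pose $L$ tasks in each stage. The algorithm will pay $\Omega(n)$ per task. The difficulty is to let the optimum serve all $L^2$ tasks with only $O(L)$ edges. We use a hitting set for combinatorial rectangles (see~\cite{LLSZ97}).

\begin{lemma}\label{lem:boxes}
There is a set $\mathcal C\subseteq[L]^L$ of at most $L^22^L$ words that meets every product $U_1\times\cdots\times U_L\subseteq[L]^L$ with $\prod_j(|U_j|/L)\ge2^{-L}$.
\end{lemma}
\begin{proof}
Choose $L^22^L$ words independently and uniformly. They miss a given product with probability at most $e^{-L^2}$, and there are at most $2^{L^2}$ products.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $L\ge8$, let $W$ be a non-empty finite set, and let $B_{j,i}\subseteq W$ satisfy $|B_{j,i}|\ge\frac34|W|$ for all $j,i\in[L]$. Say that $(\gamma,y)\in\mathcal C\times W$ covers the task $(j,i)$ if $\gamma_j=i$ and $y\in B_{j,i}$. Then at most $10L$ pairs suffice to cover all tasks.
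\end{lemma}
\begin{proof}
We choose the pairs one at a time. For each stage $j$, we keep a set $R_j$ of remaining indices, initially $[L]$, and write $r_j=|R_j|$. Stage $j$ is {\em open} if $r_j\ge1$. An element $y\in W$ is {\em good} for an open stage $j$ if $y\in B_{j,i}$ for at least half of the indices $i\in R_j$. By Markov's inequality, at least half of $W$ is good for each open stage. Define the potential
\[
\psi=\sum_{j\text{ open}}2^{r_j}.
\]
In each step, we choose $y$ so that the stages for which it is good contribute at least $\psi/2$. This is possible by averaging.

Give an open stage the price $\log(2L/r_j)$, which is at most $L/2$. If the stages for which $y$ is good have total price at most $L$, let $J$ contain all of them and call the step {\em complete}. Otherwise, let $J$ be a subset of them with total price between $L/2$ and $L$. Set $U_j=\{i\in R_j:y\in B_{j,i}\}$ for $j\in J$, and $U_j=[L]$ for $j\notin J$. Then
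\[
\prod_j\frac{|U_j|}{L}\ge\prod_{j\in J}\frac{r_j}{2L}\ge2^{-L},
\]
so the product contains a word $\gamma\in\mathcal C$. We choose the pair $(\gamma,y)$ and delete $\gamma_j$ from $R_j$ for each $j\in J$.

The potential starts at $L2^L\le4^L$, never increases, and is at least $2$ before every step. A complete step multiplies it by at most $\frac34$. So there are at most $5L$ complete steps. The total price of the sets $J$ over all steps is
\[
L\sum_{r=1}^L\log\frac{2L}{r}\le L^2\log(2e)\le\tfrac52L^2 .
\]
Every step that is not complete has price at least $L/2$, so there are at most $5L$ of these as well.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:costs}]
Let $L$ be the largest integer with $L^24^L\le n/2$. Identify some of the vertices with $\mathcal C\times\{0,1\}^L$ and call them {\em rows}. The remaining $w\ge n/2$ vertices form the set $W$ of {\em columns}. An edge between a row and a column has cost $1$, and all other edges have cost $0$. For a set $A$ of rows, let $N(A)$ be the set of columns currently adjacent to $A$ in $H$.

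The adversary reveals a string $b\in\{0,1\}^L$ in $L$ stages. In stage $j$, a row is {\em live} if its string begins with $b_1\cdots b_{j-1}$. Let $A_{j,i}$ be the set of live rows whose word has $\gamma_j=i$; it is non-empty by Lemma~\ref{lem:boxes}. For each $i\in[L]$, as long as $|N(A_{j,i})|\le w/4$, the adversary presents
\[
A_{j,i}\cup\bigl(W\setminus N(A_{j,i})\bigr).
\]
Each such outbreak forces $N(A_{j,i})$ to grow. The sets $A_{j,1},\ldots,A_{j,L}$ are disjoint, so at the end of the stage the live rows have at least $Lw/4$ edges to columns. The adversary chooses $b_j$ so that at least half of these edges belong to rows that cease to be live. Over all the stages, the algorithm therefore pays at least $L^2w/8$.

Let $B_{j,i}$ be the set of columns in the last outbreak presented for $(j,i)$, or $W$ if there was none. It has at least $3w/4$ columns and lies in every outbreak presented for $(j,i)$. The row $(\gamma,b)$ lies in $A_{j,\gamma_j}$ for every $j$. Take all the edges of cost $0$, and join $(\gamma,b)$ to $y$ for each pair $(\gamma,y)$ from Lemma~\ref{lem:cover}. This connects every outbreak. So $\opt\le10L$, and the ratio is at least $Lw/80=\Omega(n\log n)$.
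\end{proof}

\section{Networks with Uniform Costs}\label{sec:uniform}

With uniform costs, the optimum can no longer afford a clique on the columns. We replace the clique by a sparse graph that tolerates deletions, which is a standard use of expansion (see, e.g., \cite{AC88}).

\begin{lemma}\label{lem:giant}
On any set $W$ of $w$ vertices, there is a graph $G_0$ with at most $16w$ edges that has the following property. For every $F\subseteq W$ with $|F|\le w/4$, the graph $G_0-F$ has a component $\Gamma(F)$ with more than $w/2$ vertices. Moreover, if $F\subseteq F'$ and $|F'|\le w/4$, then $\Gamma(F')\subseteq\Gamma(F)$.
\end{lemma}
\begin{proof}
Choose $16w$ pairs independently and uniformly from $W\times W$, and discard loops. Two given disjoint sets of size at least $w/4$ have no edge between them with probability at most $(7/8)^{16w}\le e^{-2w}$. Since $3^we^{-2w}<1$, some choice has an edge between every two such sets.

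Suppose that every component of $G_0-F$ has at most $w/2$ vertices. Then some union of components has size between $w/4$ and $w/2$: either one component has such a size, or we can add up the smaller ones. The other components contain at least $w/4$ vertices and have no edge to this union, which is a contradiction. Finally, $\Gamma(F')$ is connected in $G_0-F$ and meets $\Gamma(F)$ by its size, so it is contained in $\Gamma(F)$.
\end{proof}

As before, $N(A)$ denotes the set of vertices of $W$ that are currently adjacent to $A$ in $H$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Suppose that $n'$ vertices appear in outbreaks of size at least two. Then $\opt\ge n'/2$, while buying a clique on every outbreak costs at most $\binom{n'}2$. This gives a ratio of at most $n$.

For the lower bound, let $W$ contain $w=\lceil n/2\rceil$ vertices. For each $v\notin W$, as long as $|N(v)|\le w/4$, present $\{v\}\cup\Gamma(N(v))$. Each such outbreak forces a new edge from $v$ to $W$, so in the end $|H|\ge(n-w)w/4$. The sets presented with a fixed $v$ are decreasing. So $G_0$, together with one edge from each $v$ into its last set, connects all the outbreaks. Hence $\opt\le16n$, and the ratio is $\Omega(n)$.
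\end{proof}

\subsection{Lower Bound for the Oblivious Setting}

An oblivious adversary cannot aim at the algorithm's edges. Instead, it presents so many outbreaks that some of them avoid these edges, while revealing very little about the hidden network. We encode the network by a random low-degree polynomial. Each phase reveals only one value of the polynomial. But this value can be recovered along every line through the point~\cite{BF90}, and so it imposes new constraints throughout the network.

Let $m=\lceil\sqrt{\log n}\rceil$, and let $q$ be the largest power of two with $q^m\le n/2$. Set $Q=q^m$, $d=\lfloor q/m\rfloor$, and $a=q(m+1)$. Then
\begin{equation}\label{eq:params}
a=n^{o(1)},\qquad Q\ge \frac{n}{2^{m+1}}=n^{1-o(1)},\qquad d^m\ge \frac{Q}{(2m)^m}=n^{1-o(1)}.
\end{equation}
Identify $Q$ vertices with $\F_q^m$ and call them rows. The other $w\ge n/2$ vertices form the set $W$ of columns, on which we fix the graph $G_0$ of Lemma~\ref{lem:giant}. Let $\Sigma$ be the smallest extension field of $\F_q$ with at least $2w^q$ elements, and let $k=1+\log|\Sigma|=n^{o(1)}$. We encode the elements of $\Sigma$ by small sets of columns, as in a superimposed code~\cite{KS64}.

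\begin{lemma}\label{lem:encode}
There are sets $W_\sigma\subseteq W$ of size at most $k$, one for each $\sigma\in\Sigma$, such that for every $B\subseteq W$ with $|B|>w/2$, the set $\Sigma_B=\{\sigma:W_\sigma\cap B=\emptyset\}$ has at most $w$ elements.
\end{lemma}
\begin{proof}
Form each $W_\sigma$ from $k$ independent uniform columns. It misses $B$ with probability at most $2^{-k}$. So $|\Sigma_B|>w$ with probability at most $(|\Sigma|2^{-k})^{w+1}=2^{-w-1}$. Take a union bound over the at most $2^w$ sets $B$.
\end{proof}

Let $G_1$ be the graph on the rows that joins two points if they differ in exactly one coordinate. For $x,y\in\F_q^m$, define
\[
A_{x,y}=\bigl\{x+(\lambda y_1,\ldots,\lambda y_i,y_{i+1},\ldots,y_m):\ \lambda\in\F_q\setminus\{0\},\ 0\le i\le m\bigr\}.
\]
This set contains $x+\lambda y$ for all $\lambda\ne0$. It is connected in $G_1$, since for each $\lambda$ its points form a walk starting at $x+y$. For fixed $x$, $\lambda$, and $i$, the map from $y$ to the displayed point is a bijection. Hence, for fixed $x$, each row lies in $A_{x,y}$ for at most $a$ values of $y$.

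\begin{proof}[Proof of Theorem~\ref{thm:uniform-obl}]
Fix $\Delta\subseteq\F_q$ with $|\Delta|=d$. Let $g$ be a uniformly random polynomial in $m$ variables over $\Sigma$, with degree less than $d$ in each variable. By interpolation, its values on $\Delta^m$ are independent and uniform. Its total degree is at most $q-2$, and $\sum_{\lambda\in\F_q}\lambda^j=0$ for $0\le j\le q-2$. As the characteristic is two, we get
\begin{equation}\label{eq:line}
g(x)=\sum_{\lambda\in\F_q\setminus\{0\}}g(x+\lambda y)\qquad\text{for all }x,y\in\F_q^m.
\end{equation}
The input has one phase for each $x\in\Delta^m$, in a fixed order. In phase $x$, the adversary goes through all $y\in\F_q^m$ and all sets $B\subseteq W$ that are connected in $G_0$ and have $|B|>w/2$. It presents $A_{x,y}\cup B$ if $g(x)$ is {\em not} a sum of $q-1$ elements of $\Sigma_B$, with repetitions allowed.

First, we bound $\opt$. Take $G_0$ and $G_1$, and join every row $v$ to the columns in $W_{g(v)}$. This graph has at most $16w+Qmq+Qk=n^{1+o(1)}$ edges. If $A_{x,y}\cup B$ is presented, then by \eqref{eq:line} some row $v\in A_{x,y}$ has $g(v)\notin\Sigma_B$. This row has an edge into $B$, so the outbreak is connected.

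Next, we bound the cost of the algorithm. The outbreaks of phase $x$ depend on $g$ only through $g(x)$. Thus, $g(x)$ is uniform and independent of the algorithm's state at the start of the phase. Condition on such a state, and suppose that it has $|H|\le Qw/(8a)$. Then
\[
\sum_y|N(A_{x,y})|\le a|H|\le Qw/8,
\]
so $|N(A_{x,y})|\le w/4$ for at least $Q/2$ values of $y$. For each of these, let $B=\Gamma(N(A_{x,y}))$. At most $w^{q-1}\le|\Sigma|/2$ elements are sums of $q-1$ elements of $\Sigma_B$. So $A_{x,y}\cup B$ is presented with probability at least $\frac12$, and in that case the algorithm must add an edge from $A_{x,y}$ to $W$ during the phase. One new edge serves at most $a$ values of $y$. Hence, the phase adds at least $Q/(4a)$ edges in expectation.

If the final size of $H$ exceeds $Qw/(8a)$ with probability at least $\frac12$, then $\E|H|\ge Qw/(16a)$. Otherwise, the supposition above holds in each phase with probability at least $\frac12$, and $\E|H|\ge d^mQ/(8a)$. By \eqref{eq:params}, both bounds are $n^{2-o(1)}$. So some fixed $g$ gives an input on which the algorithm has expected cost at least $n^{2-o(1)}$, while $\opt\le n^{1+o(1)}$.
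\end{proof}

The proof counts only edges between rows and columns, so it can be carried out on $\lfloor\log r\rfloor$ of the vertices, omitting repeated outbreaks. This gives a lower bound of $(\log r)^{1-o(1)}$ for inputs with at most $r\le2^n$ outbreaks. Thus, the logarithmic dependence on $r$ in the known oblivious upper bounds is nearly optimal.

\section{Future Directions}

We have determined the competitive ratio of online network inference up to constant factors for arbitrary and uniform costs in the adaptive setting, and for trees in the oblivious setting. Two of our bounds are not tight. For trees in the adaptive setting, a factor of $\log\log n$ remains, and we do not know whether our deterministic guarantee can be achieved in polynomial time. For uniform costs in the oblivious setting, a factor of $n^{o(1)}$ remains. It is also natural to ask which classes of networks beyond trees admit a polylogarithmic ratio. Sparsity is not enough, since the networks in Theorem~\ref{thm:uniform} have $O(n)$ edges, but networks of bounded treewidth are a plausible candidate.

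{\small
\begin{thebibliography}{99}
\bibitem{ACKP13} B.~Abrahao, F.~Chierichetti, R.~Kleinberg, and A.~Panconesi. Trace complexity of network inference. In {\em KDD}, 2013.
\bibitem{AACCCP13} D.~Agarwal, J.~Ara\'ujo, C.~Caillouet, F.~Cazals, D.~Coudert, and S.~P\'erennes. Connectivity inference in mass spectrometry based structure determination. In {\em ESA}, 2013.
\bibitem{AAABN09} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. {\em SIAM J. Comput.}, 39(2), 2009.
\bibitem{AC88} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized tolerant networks. {\em Discrete Math.}, 72, 1988.
\bibitem{AAR10} D.~Angluin, J.~Aspnes, and L.~Reyzin. Inferring social networks from outbreaks. In {\em Algorithmic Learning Theory}, pages 104--118, 2010.
\bibitem{AAR15} D.~Angluin, J.~Aspnes, and L.~Reyzin. Network construction with subgraph connectivity constraints. {\em J. Comb. Optim.}, 29(2), 2015.
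\bibitem{BF90} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In {\em STACS}, 1990.
\bibitem{BBKTW94} S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos, and A.~Wigderson. On the power of randomization in on-line algorithms. {\em Algorithmica}, 11(1), 1994.
\bibitem{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. {\em Inf. Process. Lett.}, 24(6), 1987.
\bibitem{BFW19} \'E.~Bonnet, D.-E. F\u{a}l\u{a}ma\c{s}, and R.~Watrigant. Constraint generation algorithm for the minimum connectivity inference problem. arXiv:1908.09586, 2019.
\bibitem{ES14} G.~Even and S.~Smorodinsky. Hitting sets online and unique-max coloring. {\em Discrete Appl. Math.}, 178, 2014.
\bibitem{GLK10} M.~Gomez-Rodriguez, J.~Leskovec, and A.~Krause. Inferring networks of diffusion and influence. In {\em KDD}, 2010.
\bibitem{GL20} A.~Gupta and R.~Levin. The online submodular cover problem. In {\em SODA}, 2020.
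\bibitem{HJR17} Y.~Huang, M.~V. Janardhanan, and L.~Reyzin. Network construction with ordered constraints. arXiv:1702.07292, 2017.
\bibitem{JLL21} J.~Jansson, C.~Levcopoulos, and A.~Lingas. Online and approximate network construction from bounded connectivity constraints. In {\em CIAC}, 2021.
\bibitem{KS64} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes. {\em IEEE Trans. Inf. Theory}, 10(4), 1964.
\bibitem{KS03} E.~Korach and M.~Stern. The clustering matroid and the optimal clustering tree. {\em Math. Program.}, 98, 2003.
\bibitem{LLSZ97} N.~Linial, M.~Luby, M.~Saks, and D.~Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. {\em Combinatorica}, 17(2), 1997.
\end{thebibliography}
}

\end{document}
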